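# The Optimal Binary Excess Risk of Convex Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex surrogates of the 0-1 loss are usually compared through upper bounds on their optimization, generalization and calibration errors. In this paper we determine the best binary excess risk that norm-regularized minimization of *any* convex surrogate can achieve. We consider bounded kernels with no capacity assumption, Tsybakov noise with exponent $q$, and distributions for which every surrogate is well specified. Up to logarithmic factors the best rate is $n^{-\kappa(q)}$, where

$$\kappa(q)=\frac{q+1}{q+2}\ \ (0<q\le1),\qquad \kappa(q)=\frac23\ \ (1\le q\le2),\qquad \kappa(q)=\frac{q+2}{q+4}\ \ (2\le q<\infty).$$

The minimax exponent is $(q+1)/(q+2)$, so convex surrogate minimization can be statistically optimal if and only if $q\le1$. For $q\le2$ the best rate is attained by the smoothed hinge loss with smoothing parameter $2\log n$. For $q\ge2$ it is attained by a loss with a linear core and quadratic tails. The hinge loss and every fixed loss with positive curvature at the origin are polynomially slower for every $q$.

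## 1 Introduction

A learner for binary classification receives $n$ independent labeled examples and returns a real function $f$ whose sign predicts the label. Its performance is measured by the binary excess risk $\mathcal E(f)$, the amount by which its error probability exceeds that of the Bayes classifier. Counting training errors gives a non-convex objective. Most methods therefore minimize a convex surrogate $\phi(yf(x))$, such as the hinge, logistic or square loss, together with a penalty on the norm of $f$.

Mahdavi, Zhang and Jin [12] asked how the smoothness of $\phi$ affects $\mathcal E(f)$. They studied the smoothed hinge loss

$$\phi_\gamma(z)=\gamma^{-1}\log\big(1+e^{\gamma(1-z)}\big),$$

and observed that decreasing $\gamma$ helps optimization and generalization but weakens the conversion from surrogate risk to binary risk. By balancing these effects they argued for a rate better than $1/\sqrt n$, as long as $n$ stays below a threshold set by the optimal hinge risk. This leaves two questions. Is the tradeoff a property of the learned classifier, or only of the bounds? And which surrogate is best?

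We answer both questions in their dimension-free setting, under a standard noise condition. The table lists worst-case exponents of $1/n$, all over the same class of distributions.

| Method | Exponent |
|---|---|
| Hinge loss ($\gamma=\infty$) | $1/2$ |
| Fixed loss with $\phi''(0)>0$ (logistic, square, fixed $\gamma$) | at most $(q+1)/(q+3)$ |
| Smoothed hinge loss, $\gamma=2\log n$ | at least $\min\{(q+1)/(q+2),\,2/3\}$ |
| Linear core with quadratic tails | at least $(q+2)/(q+4)$ |
| **Best convex surrogate** | $\kappa(q)$ |
| Best learning rule of any kind | $(q+1)/(q+2)$ |

The tradeoff is therefore real: logarithmic smoothing beats both ends of the family $\phi_\gamma$ by a power of $n$. When $q>1$, however, no convex loss closes the gap to the minimax rate. This remains true if the loss depends on $n$ and an oracle chooses the regularization parameter after seeing the sample.

**Outline.** Section 2 fixes the setting and Section 3 reviews calibration and earlier bounds. Section 4 gives the upper bounds. Section 5 gives the lower bounds and the optimal rate, and Section 6 concludes. The longer proofs are in the appendices.

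## 2 Problem Setting

Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel bounded by $1$. We identify an instance with its feature vector, so that $\|x\|\le1$ and $f(x)=\langle f,x\rangle$. The sample $(x_1,y_1),\dots,(x_n,y_n)$ is i.i.d. with labels in $\{-1,+1\}$. Write $t(x)=\mathbb E[y\mid x]$ and $t_i=t(x_i)$. With ties broken arbitrarily,

$$\mathcal E(f)=\mathbb E\big[\,|t(x)|\,\mathbb I[\operatorname{sign}f(x)\ne\operatorname{sign}t(x)]\,\big].$$

**Definition 1.** Fix $c_0\ge1$, and let $0<q<\infty$. The class $\mathcal P(q,B)$ consists of all distributions, over all such kernels, that satisfy the following conditions.

* (*Tsybakov noise* [18].) $\Pr\{|t(x)|\le s\}\le c_0s^q$ for all $s>0$.
* (*Every surrogate is well specified.*) For each $s\in[0,1)$, the function $\operatorname{sign}(t(x))\,\mathbb I[|t(x)|>s]$ agrees almost surely with an element of $\mathcal H$ of norm at most $B$.

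The second condition is a loss-independent form of the assumption in [12] that the Bayes classifier and the surrogate risk minimizers lie in a ball. Such minimizers have the form $\operatorname{sign}(t)\,z(|t|)$ with $z$ nondecreasing. If $0\le z\le Z$, this function is a limit of positive combinations of the functions above, and has a representative of norm at most $BZ$. Imposing the condition for all losses strengthens our lower bounds. Our upper bounds need it only for the loss being used.

For a loss $\phi$ and $\lambda\ge0$, the learner minimizes

$$\frac1n\sum_{i=1}^n\phi(y_if(x_i))+\frac\lambda2\|f\|^2.\tag{1}$$

The *regularization path* $\Pi_\phi$ is the set of all minimizers of (1) over all $\lambda\ge0$. It contains every empirical minimizer over a ball of positive radius, which is the formulation used in [12]. Let $R_\phi(f)=\mathbb E\,\phi(yf(x))$, let $R^*_\phi$ be its infimum over measurable functions, and put

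$$A_\phi(\lambda)=\inf_{f\in\mathcal H}\big\{R_\phi(f)-R_\phi^*+\lambda\|f\|^2\big\}.$$

Throughout, $L=\log n$, $\Lambda=n\lambda$, and $n$ is sufficiently large. The symbol $\lesssim$ hides constants that depend only on $q$ and $c_0$. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $L$ and the dependence on $B$.

## 3 Calibration and Earlier Risk Bounds

Bartlett, Jordan and McAuliffe [2] showed that a convex $\phi:\mathbb R\to[0,\infty)$ is classification-calibrated exactly when it is differentiable at $0$ with $\phi'(0)<0$. We call such a loss a *convex surrogate*. They also proved that $\psi(\mathcal E(f))\le R_\phi(f)-R^*_\phi$ for a transform $\psi$ determined by $\phi$.

The transform is linear for the hinge loss and quadratic for smooth losses with curvature at the origin [8, 13]. Cao, Bao, Feng and An [5], and then Mohri and Zhong [14], constructed smooth convex losses whose transform is linear. Even a linear transform only passes on the rate of the surrogate excess risk, which for a general Hilbert ball is $n^{-1/2}$ when the labels are noisy [16]. Faster rates are known under eigenvalue decay [17], or with distribution-dependent constants [9].

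Negative results for all convex losses appear in [3, 11]. They rely on the population minimizer over the class being a poor classifier, which Definition 1 excludes. Lecué [10] proved suboptimality of penalized selection from a finite dictionary. To our knowledge, the best rate over all convex surrogates in a well-specified Hilbert ball has not been determined before.

We use one generalization bound.

**Lemma 1** (Srebro, Sridharan and Tewari). *Let $\ell(z;x,y)\ge0$ satisfy $\ell(0;x,y)\le1$, with $\ell$ and $\partial_z\ell$ both $1$-Lipschitz in $z$. With probability at least $1-1/n$, every $f\in\mathcal H$ satisfies*

$$n\,\mathbb E\,\ell(f(x);x,y)\lesssim\sum_i\ell(f(x_i);x_i,y_i)+L^3(1+\|f\|^2).$$

Indeed, on the ball of radius $2^j$, Theorem 1 of [16] bounds the left side by twice the sum plus $O(4^jL^3+2^j\log(1/\delta))$, with probability $1-\delta$. Take $\delta=2^{-j-1}/n$ and a union bound over $j\ge0$.

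## 4 Binary Excess Risk for Two Smooth Surrogates

Much of the surrogate excess risk comes from a random perturbation $\zeta$ that is small at almost every point and so changes no prediction. We avoid paying for it by comparing the learned function with $f+\zeta$ instead of with a fixed $f$. We take $\zeta$ to be a ridge regression fit to the label noise. Its pointwise variance is bounded as in work on selective sampling [6].

### 4.1 A bound that bypasses the $\psi$-transform

Replacing $(x,y)$ by $(-x,-y)$ wherever $t(x)<0$ leaves (1) unchanged. In the upper bounds we may therefore assume $t\ge0$ and bound $\mathbb E[t(x)\mathbb I[f(x)\le0]]$. Define the Fenchel–Young gap

$$G(z,\alpha)=\phi(z)+\alpha z-\inf_{z'}\{\phi(z')+\alpha z'\}\ge0.$$

Let $f^*\ge0$ minimize the conditional $\phi$-risk pointwise. Set $\alpha_i=-\phi'(y_if^*(x_i))$, taking a limit if $f^*(x_i)=\infty$. Then $\mathbb E[\alpha_iy_i\mid x_i]=0$, and hence

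$$\mathbb E\,G(y_if(x_i),\alpha_i)=R_\phi(f)-R_\phi^*.\tag{2}$$

**Lemma 2.** *Let $\Lambda\ge L^3$, and let $\hat f$ minimize (1) up to an error $\epsilon_{\rm opt}$. Let $\zeta\in\mathcal H$ and $\tilde\alpha_1,\dots,\tilde\alpha_n$ depend on the sample. Suppose that an event $\Omega$ of probability $1-O(1/n)$ satisfies:*

*(a) $|\zeta(x_i)|\le1/8$ for all $i$ on $\Omega$, and $\Pr\{|\zeta(x)|>1/8\}\lesssim1/n$ for an independent instance $x$;*

*(b) on $\Omega$, $G(z,\tilde\alpha_i)\ge\frac{t_i}4(\frac12-z)_+$ for all $z$ whenever $y_i=1$ and $t_i\ge4/n$.*

*Put $\rho=\sum_i\tilde\alpha_iy_ix_i-\Lambda\zeta$. Then for every $f\in\mathcal H$,*

$$n\,\mathbb E\,\mathcal E(\hat f)\lesssim\mathbb E\Big[\mathbb I_\Omega\Big(\sum_iG\big(y_i(f+\zeta)(x_i),\tilde\alpha_i\big)+\frac{\|\rho\|^2}\Lambda\Big)\Big]+\Lambda\|f\|^2+n\epsilon_{\rm opt}+L^3.$$

*Proof.* Up to an additive constant, $n$ times the objective at $h$ equals

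$$\sum_iG(y_ih(x_i),\tilde\alpha_i)-\Big\langle\sum_i\tilde\alpha_iy_ix_i,h\Big\rangle+\frac\Lambda2\|h\|^2.$$

Compare $h=\hat f$ with $h=f+\zeta$, and write $g=\hat f-f-\zeta$. This gives

$$\sum_iG(y_i\hat f(x_i),\tilde\alpha_i)+\frac\Lambda2\|g\|^2\le\sum_iG\big(y_i(f+\zeta)(x_i),\tilde\alpha_i\big)+\langle\rho-\Lambda f,g\rangle+n\epsilon_{\rm opt}.$$

The inner product is at most $\frac\Lambda4\|g\|^2+2\|\rho\|^2/\Lambda+2\Lambda\|f\|^2$.

Now apply Lemma 1 to $\hat f-\zeta=f+g$ with

$$\ell(z;x,y)=t(x)\,\mathbb I[y=1,\ t(x)\ge4/n]\;\mathrm{hub}\big((\tfrac38-z)_+\big),$$

where $\mathrm{hub}(v)=v^2/2$ for $v\le1$ and $v-1/2$ otherwise. By (a) and (b), the empirical sum is at most $4\sum_iG(y_i\hat f(x_i),\tilde\alpha_i)$ on $\Omega$. Also $L^3\|f+g\|^2\le2\Lambda(\|f\|^2+\|g\|^2)$.

Finally, if $\hat f(x)\le0$, $|\zeta(x)|\le1/8$ and $t(x)\ge4/n$, then the conditional mean of $\ell$ at $x$ is at least $t(x)/64$. All excluded events contribute $O(1/n)$ to $\mathbb E\,\mathcal E(\hat f)$. ∎

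### 4.2 The smoothed hinge loss

The next two theorems assume only the noise condition.

**Theorem 1.** *Let $\phi=\phi_\gamma$ with $\gamma\ge2L$, and let $L^3/n\le\lambda\le1$. Every $\epsilon_{\rm opt}$-minimizer of (1) satisfies*

$$\mathbb E\,\mathcal E(\hat f)\lesssim A_\phi(\lambda)+\epsilon_{\rm opt}+\frac{L^3}{n\lambda}\min\Big\{1,\frac\gamma{n\lambda}\Big\}^{\min(q,1)}+\frac{L^3}n.$$

The proof is in Appendix A. The classical dimension-free bound has $1/(n\lambda)$ as its third term and yields $n^{-1/2}$. Smoothing supplies the additional factor.

### 4.3 A loss with a linear core

Define

$$\phi_{\rm lc}(z)=\tfrac32-z+\tfrac12(|z|-1)_+^2.$$

This is a binary instance of the construction in [5], and is close to the losses of [14]. The following risk bound is what we add.

**Theorem 2.** *Let $\phi=\phi_{\rm lc}$ and $\lambda\ge L^3/n$. Every $\epsilon_{\rm opt}$-minimizer of (1) satisfies*

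$$\mathbb E\,\mathcal E(\hat f)\lesssim A_\phi(\lambda)+\epsilon_{\rm opt}+\Big(\frac L{n\lambda}\Big)^{1+q/2}+\frac{L^3}n.$$

*Proof.* Here $f^*=1+t$ and $\alpha_i=1-y_it_i$. For $\mu\ge0$,

$$G(yz,1-y\mu)=g_\mu(z):=\tfrac12(|z|-1)_+^2+\mu(1-z)+\tfrac12\mu^2\ \ge\ \mu(1-z)_+.$$

Let $t_0=C_0\sqrt{L/\Lambda}$ and $I=\{i:t_i>t_0\}$. Define

$$\Sigma=\Lambda\,\mathrm{Id}+\sum_{i\in I}x_i\otimes x_i,\qquad \zeta=\Sigma^{-1}\sum_{i\in I}(y_i-t_i)x_i.$$

For $\|x\|\le1$ we have $\sum_{i\in I}\langle x,\Sigma^{-1}x_i\rangle^2\le1/\Lambda$. Condition on the instances. For a large constant $C_0$, Hoeffding's inequality gives $|\zeta(x)|\le t_0/2$ with probability $1-O(n^{-2})$. Let $\Omega$ be the event that this holds at every $x_i$.

Set $\mu_i=t_i+\zeta(x_i)$ for $i\in I$, $\mu_i=t_i$ otherwise, and $\tilde\alpha_i=1-y_i\mu_i$. On $\Omega$ we have $t_i/2\le\mu_i\le3t_i/2$, so (a) and (b) hold. Moreover $\rho=\sum_{i\notin I}(y_i-t_i)x_i$, which gives $\mathbb E\|\rho\|^2\lesssim nt_0^q$.

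The function $g_\mu$ vanishes at $1+\mu$. The absolute value of its slope at $1+\mu+v$ is $v$ for $v\ge0$, and $\min\{|v|,\max(\mu,|v|-2)\}$ for $v<0$. Hence on $\Omega$,

$$g_{\mu_i}(z+\zeta(x_i))\le\tfrac32g_{t_i}(z)\qquad(i\in I).$$

Since $g_\mu$ is nonnegative with a $1$-Lipschitz derivative, we also have

$$g_{t_i}(z+\zeta(x_i))\le2g_{t_i}(z)+t_0^2\qquad(i\notin I).$$

Lemma 2 and (2) now give the claim, because $t_0^q(t_0^2+1/\Lambda)\lesssim(L/\Lambda)^{1+q/2}$. ∎

## 5 A Unified Analysis of All Convex Surrogates

### 5.1 Lower bounds

Our main result is that no other convex loss improves on these two.

**Theorem 3.** *Let $q\ge2$ and $B\ge6$. For every $n$ and every convex surrogate $\phi$ there is a distribution in $\mathcal P(q,B)$ such that, with probability $1-o(1)$,*

$$\inf_{f\in\Pi_\phi}\mathcal E(f)\ge n^{-\frac{q+2}{q+4}}L^{-2q-10}.$$

*The $o(1)$ term is uniform in $\phi$.*

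The proof, in Appendix B, rests on a dichotomy. If the optimal score is small wherever $t$ is small, then sampling noise flips its sign. Otherwise the map from scores to label probabilities must bend somewhere.

At a bend, fitting zero-mean noise produces a systematic bias, of the second-order kind known from generalized linear models [7]. We locate the bend by sliding a smooth convex barrier until it touches the map from below, a device borrowed from maximum principle arguments. We then let many small clusters pass their bias, through one shared feature, to a rare instance whose sign is reversed.

The same construction shows that both ends of the family $\phi_\gamma$ are suboptimal.

**Theorem 4.** *Let $q>0$ and $B\ge6$. In each case below, some distribution in $\mathcal P(q,B)$ makes the bound hold with probability $1-o(1)$.*

*(i) For the hinge loss, $\inf_{f\in\Pi_\phi}\mathcal E(f)\ge n^{-1/2}L^{-5}$.*

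*(ii) For a fixed convex surrogate that is $C^2$ near $0$ with $\phi''(0)>0$, $\inf_{f\in\Pi_\phi}\mathcal E(f)\ge n^{-(q+1)/(q+3)}L^{-5}$.*

The proof is in Appendix C. The benchmark for all these rates follows from standard arguments.

**Lemma 3.** *For $B\ge6$, the minimax expected binary excess risk over $\mathcal P(q,B)$ is $\tilde\Theta(n^{-(q+1)/(q+2)})$.*

*Proof.* For the lower bound, take two orthonormal instances. Give one of them mass $s^q$ and $t=\pm s$, and give the other $t=1$. Apply Le Cam's two-point method with $s$ a small multiple of $n^{-1/(q+2)}$.

For the upper bound, let $\mathcal F$ be the set of signed sums of at most $B^2$ instances from the first half of the sample. Then $\log|\mathcal F|\lesssim B^2L$. The perceptron, run on that half with the Bayes labels, makes at most $B^2$ updates. Its iterates therefore lie in $\mathcal F$, and a random iterate has expected excess risk $O(B^2/n)$.

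Minimize the 0-1 loss over $\mathcal F$ on the second half. Under Tsybakov noise, the expected excess risk of this rule is at most a constant times $\min_{\mathcal F}\mathcal E+(\log|\mathcal F|/n)^{(q+1)/(q+2)}$ [4, Section 5]. ∎

### 5.2 The optimal rate

**Theorem 5.** *Let $0<q<\infty$ and $B\ge6$. Then*

$$\inf_\phi\ \inf_{\hat f}\ \sup_{\mathcal P(q,B)}\mathbb E\,\mathcal E(\hat f)=\tilde\Theta\big(n^{-\kappa(q)}\big),$$

*where $\phi$ ranges over convex surrogates and $\hat f$ over all rules that select an element of $\Pi_\phi$. The rate is attained with $\lambda=n^{-\kappa(q)}$, using $\phi_{2\log n}$ if $q\le2$ and $\phi_{\rm lc}$ if $q\ge2$.*

*Proof.* For $\phi_{\rm lc}$ we have $|f^*|\le2$, so $A_\phi(\lambda)\le4B^2\lambda$. For $\phi_{2L}$, truncating $f^*$ to $[-2,2]$ increases the risk by at most $\phi_{2L}(2)\le n^{-2}$, so $A_\phi(\lambda)\le4B^2\lambda+n^{-2}$. Theorems 1 and 2 give the upper bound.

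For $q\le1$ the lower bound is Lemma 3. For $q>1$, apply Theorem 3 with exponent $\max(q,2)$, using $\mathcal P(2,B)\subseteq\mathcal P(q,B)$ when $q\le2$. ∎

**Remark.** Both optimal objectives are $\lambda$-strongly convex and $O(L)$-smooth. Accelerated gradient descent [15] reaches $\epsilon_{\rm opt}\le\lambda$ in $\tilde O(\lambda^{-1/2})$ iterations. With a budget of $k$ iterations, increasing $\lambda$ as needed gives binary excess risk $\tilde O(k^{-2}+n^{-\kappa(q)})$. This accounts for all three errors considered in [12], with no upper limit on $n$ and no requirement that the Bayes risk be small.

## 6 Conclusion

We have determined, up to logarithmic factors, the best dimension-free binary excess risk of convex surrogate minimization under Tsybakov noise. Logarithmic smoothing of the hinge loss is minimax optimal for $q\le1$ and best among convex surrogates for $q\le2$. For every finite $q>1$, all convex surrogates lose a power of $n$ even when they are well specified. The lower bound concerns minimizers of margin losses under norm regularization. It is not a computational hardness result, and it does not cover early stopping or procedures that combine several fits.

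## Appendix A. Proof of Theorem 1

**Moments.** Put $\xi_i=\alpha_iy_i$ and $\omega_i=\alpha_i(1-\alpha_i)$, and let $\bar\omega_i=\mathbb E[\omega_i\mid x_i]$ and $V_i=\mathbb E[\xi_i^2\mid x_i]\le1$. The two possible values $\alpha_\pm\in[0,1]$ of $\alpha_i$ satisfy $(1+t_i)\alpha_+=(1-t_i)\alpha_-$ and $\alpha_-\ge-\phi'(0)\ge1-n^{-2}$. It follows that $\alpha_+\le1-t_i$ and $V_i\le(1+t_i)\alpha_+$. Therefore

$$V_i\le2\bar\omega_i/t_i,\qquad\omega_i\le2t_i+n^{-2}.\tag{3}$$

**The perturbation.** Let $s=\Lambda/\gamma$, $t_0=C_0L/s\ge1/n$, and $I=\{i:t_i>t_0\}$. Write $q'=\min(q,1)$ and $\vartheta=\min(1,t_0)^{q'}$. Define

$$\Sigma=s\,\mathrm{Id}+\sum_{i\in I}\bar\omega_i\,x_i\otimes x_i,\qquad\chi=\Sigma^{-1}\sum_{i\in I}\xi_ix_i,\qquad\zeta=\chi/\gamma,\qquad K_{ij}=\langle x_i,\Sigma^{-1}x_j\rangle.$$

If $t_0\ge1$, then $I$ is empty and $\chi=0$. In estimates involving $I$ or $\chi$ we may thus assume $t_0<1$, that is, $s>C_0L$. For $\|x\|\le1$,

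$$|\langle x,\Sigma^{-1}x_j\rangle|\le1/s,\qquad\sum_{j\in I}\bar\omega_j\langle x,\Sigma^{-1}x_j\rangle^2\le1/s.\tag{4}$$

Given the instances, $\chi(x)$ is centered. By (3) and (4), its variance $\sigma^2(x)$ is at most $2/(C_0L)$. For $C_0$ large, Bernstein's inequality gives, with probability $1-O(n^{-2})$,

$$|\chi(x)|\le C\big(\sigma(x)\sqrt L+L/s\big)\le1/8.$$

Let $\Omega$ be the event that this holds at every $x_i$. Condition (a) of Lemma 2 follows.

For $i\in I$, put $\chi_i'=\chi(x_i)-K_{ii}\xi_i$ and $\tilde\alpha_i=\alpha_i-y_i\omega_i\chi_i'$. For $i\notin I$, put $\tilde\alpha_i=\alpha_i$. On $\Omega$ we have $|\chi'_i|\le1/4$. Hence $\tilde\alpha_i\in[0,1]$, and $1-\tilde\alpha_i\ge3t_i/4$ when $y_i=1$. For $z\le1/2$,

$$\partial_zG(z,\tilde\alpha_i)=\phi'(z)+\tilde\alpha_i\le\tilde\alpha_i-1+1/n.$$

This proves condition (b).

**The residual.** From $\Lambda\zeta=s\chi=\sum_{i\in I}(\xi_i-\bar\omega_i\chi(x_i))x_i$ we obtain

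$$\rho=\sum_{i\notin I}\xi_ix_i+\sum_{i\in I}\bar\omega_iK_{ii}\xi_ix_i-\sum_{i\ne j\in I}(\omega_i-\bar\omega_i)\xi_jK_{ij}x_i.$$

Given the instances, the first two sums have second moments at most $n-|I|$ and $|I|/s^2$. In the third sum, terms with different unordered pairs $\{i,j\}$ are uncorrelated. Its second moment is thus at most $2\sum_{i,j\in I}\bar\omega_iK_{ij}^2\le2|I|/s$. Consequently $\mathbb E\|\rho\|^2\lesssim n\vartheta$.

**The gaps.** Let $Q(u)=\log(1+e^u)$ and $D(u,u_0)=Q(u)-Q(u_0)-Q'(u_0)(u-u_0)$. For $\alpha\in(0,1)$,

$$\gamma G(z,\alpha)=D\big(\gamma(1-z),\operatorname{logit}\alpha\big).$$

We use the self-concordance property $|Q'''|\le Q''$, as in [1]. It implies that shifting both arguments of $D$ by $c$ changes it by a factor at most $e^{|c|}$. It also implies $D(u,u_0)\gtrsim Q''(u_0)\min(|u-u_0|,|u-u_0|^2)$. Combine these facts with the identity

$$D(u+d,u_0)=D(u+d,u_0+d)+D(u_0+d,u_0)+\big(Q'(u_0+d)-Q'(u_0)\big)(u-u_0).$$

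For $|c|,|c'|\le1/2$, taking $d=c-c'$ gives

$$D(u+c,u_0+c')\lesssim D(u,u_0)+Q''(u_0)(c-c')^2.$$

Apply this with $c=-y_i\chi(x_i)$ and $c'=\operatorname{logit}\tilde\alpha_i-\operatorname{logit}\alpha_i$. For $i\in I$ we have $c'=-y_i\chi_i'+O(\chi_i'^2)$ and $|c'|\le1/3$. For $i\notin I$ we have $c'=0$. On $\Omega$, therefore,

$$G\big(y_i(f+\zeta)(x_i),\tilde\alpha_i\big)\lesssim G(y_if(x_i),\alpha_i)+\frac{\omega_i}\gamma\begin{cases}L^2\big(\sigma^4(x_i)+s^{-2}\big),&i\in I,\\ \chi(x_i)^2,&i\notin I.\end{cases}$$

This also holds when $\alpha_i=0$, since then $G=\phi$ and $Q(u+c)\le e^{|c|}Q(u)$.

By (3), the extra terms with $i\notin I$ have expected sum $\lesssim nt_0^{q+1}/\gamma\lesssim Ln\vartheta/\Lambda$. For $i\in I$, use $V_j^2\le2\bar\omega_j/t_j$, the Cauchy–Schwarz inequality, and (4) twice:

$$\sum_{i\in I}\bar\omega_i\sigma^4(x_i)\le\sum_{i\in I}\bar\omega_i\Big(\sum_{j\in I}K_{ij}^2\bar\omega_j\Big)\Big(\sum_{j\in I}\frac{2K_{ij}^2}{t_j}\Big)\le\frac2{s^2}\sum_{j\in I}\frac1{t_j}.$$

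The noise condition gives $\mathbb E[t^{-1}\mathbb I[t>t_0]]\lesssim Lt_0^{q'-1}$. The extra terms with $i\in I$ thus have expected sum

$$\lesssim\frac{L^3nt_0^{q'-1}}{\gamma s^2}\lesssim\frac{L^2n\vartheta}\Lambda.$$

Since $\vartheta\lesssim L\min(1,\gamma/\Lambda)^{q'}$, Lemma 2 and (2) complete the proof. ∎

## Appendix B. Proof of Theorem 3

### B.1 Notation and normalization

Set

$$\tau=L^{-3},\qquad\delta=n^{-1/(q+4)},\qquad m=\delta^{-2}=n\delta^{q+2},\qquad r=\delta L,\qquad\Lambda_*=mL^{-2q-6}.$$

The distribution is supported on finitely many vectors, called *atoms*, of norm at most $2$. Halving all atoms at the end only reparametrizes the path. Every atom has $t>0$, so it is misclassified if its *score* $f(x)$ is negative. The *size* of an atom is $n$ times its probability.

The atoms form up to three mutually orthogonal components, over which (1) separates. Symbols $e$ with different decorations, or in different components, denote orthonormal vectors.

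Suppose an atom appears $N$ times, with $N_\pm$ labels of each sign and label sum $Y$. A *force* on it at score $z$ is an element of $-\partial_z[N_+\phi(z)+N_-\phi(-z)]$. Forces are nonincreasing in $z$. A minimizer of (1) satisfies

$$\Lambda f=\sum_{\text{atoms }x}F_x\,x\tag{5}$$

for some forces $F_x$ at the scores $f(x)$.

We work on an event of probability $1-o(1)$. By Bernstein's inequality we may assume that, for every atom of size $\mu\ge L$, both $N_\pm$ are within $O(\sqrt{\mu L})$ of their means. Further properties of the sample are noted where needed. They use the independence of the labels given the counts.

Replacing $\phi(z)$ by $c_1\phi(c_2z)$ with $c_1,c_2>0$ rescales the path, so we may assume $\phi'(0)=-1$. A *state* at $z\ge0$ is a pair $(w,u)$ with $-w\in\partial\phi(-z)$ and $-w(1-u)\in\partial\phi(z)$. Then $w\ge1\ge w(1-u)$, and every force at $z\ge0$ has the form

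$$F=w(Y-N_+u)\le Y.\tag{6}$$

Let $(w(z),u(z))$ be the state with the smallest $w$ and the largest $w(1-u)$. It is left-continuous in $z$.

Consider states $(w,u)$ at $z$ and $(w',u')$ at $z'$, where either $z<z'$, or $z=z'$ and $(w,u)=(w(z),u(z))$. Convexity gives $w\le w'$ and $w(1-u)\ge w'(1-u')$. Hence

$$\min(u,1)\le\min(u',1),\qquad\Big|\frac1w-\frac1{w'}\Big|\le2|u-u'|\quad\text{if }u,u'\le\tfrac12.\tag{7}$$

Differentiability at $0$ gives $u(z)\to0$ as $z\to0$. Since $\phi$ is bounded below, $\liminf_{z\to\infty}u(z)\ge1$. We can therefore choose the remaining scale so that $u(z)\le\tau$ on $[0,\tau]$, while every state at a score $z>\tau$ has $u>\tau$. In particular $w(z)\le2$ on $[0,\tau]$.

### B.2 Large and small regularization

**Component I** has two atoms with $t=1$. The atom $e'-e$ has size $\tau\Lambda_*/4$. The atom $e$ receives all mass not assigned elsewhere, which will be at least $1/3$.

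*If $\Lambda\ge\Lambda_*$, then $e'-e$ is misclassified.* Suppose instead that $f(e)\le f(e')$. By (5) and (6),

$$\Lambda f(e')=F_{e'-e}\le\tau\Lambda_*/2.$$

So $f(e)\le\tau/2$, and the force on $e$ is at least $(1-\tau)N\ge n/5$. Then $\Lambda f(e)=F_e-F_{e'-e}>\Lambda f(e')$, a contradiction. The excess risk is therefore at least $\tau\Lambda_*/(4n)$.

**Component II** has atoms $e+e_j$ for $j\le\lfloor n\delta^{q+2}/4\rfloor$, each of size $m$ and with $t=\delta$. All of them satisfy $Y<\bar uN_+$, where $\bar u=C\delta\sqrt L$. The variable $Y/\sqrt m$ is asymptotically normal with mean and variance $1$. So with probability $1-o(1)$, at least one percent of these atoms have $Y\le-\sqrt m$. Let

$$Z=\sup\{z:u(z)\le\bar u\}\le\tau.$$

*If $\Lambda Z<\sqrt m$, then all atoms with $Y\le-\sqrt m$ are misclassified.* By (5), $\Lambda f(e_j)=F_j$ and $\Lambda f(e)=\sum_jF_j$. Every force at a score above $Z$ is negative. If $\Lambda>0$ and $f(e)>Z$, then $f(e_j)\ge0$ is impossible, so all $F_j<0$ and $f(e)<0$, which is absurd. Thus $\Lambda f(e)\le\Lambda Z$ in all cases. An atom with nonnegative score then satisfies

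$$Y\ge F_j=\Lambda f(e_j)\ge-\Lambda Z>-\sqrt m.$$

This proves the claim, and the excess risk is $\gtrsim\delta^{q+1}$.

### B.3 Finding a noise level at which the fit is biased

Define a barrier $\beta$ on $[-r,1]$ by

$$\beta(0)=0,\qquad\beta'(0)=\tfrac14,\qquad\beta''(x)=\frac1{4L(x+2r)}.$$

It is increasing, and $\frac14\le\beta'\le\frac12$ on $[0,1]$. The function $z-\beta^{-1}(u(z))$ is upper semicontinuous on $[0,\tau]$. Let $c_*$ be its maximum, attained at $z_*$.

If $c_*<r$, then $Z\le r+4\bar u\le2r$. Component II then covers all $\Lambda<m/(2L)$, and Components I and II together cover the whole path.

Assume from now on that $c_*\ge r$, and put $(w_*,u_*)=(w(z_*),u(z_*))$. Then $z_*\ge r$ and $u_*=\beta(z_*-c_*)\le\tau/2$. Also $0\le z_*-c_*\le4u_*$. For $z\le\tau$ with $|z-z_*|\le r$, maximality gives $u(z)\ge\beta(z-c_*)$. Taylor's theorem yields

$$u(z)\ge u_*+p(z-z_*)+K(z-z_*)^2,\qquad p\in[\tfrac14,\tfrac12],\quad K=\frac1{32L(u_*+r)}.\tag{8}$$

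Set

$$b=\frac{K\delta^2}{3000},\qquad\theta=u_*+b,\qquad\nu=\frac1{2-\theta},\qquad t_*=\theta\nu.$$

At noise level $t=t_*$, a label is positive with probability $\nu$, and $Y-\theta N_+$ has mean zero. Since $r\le u_*+r\le\tau$, we have $\delta^2L^2\lesssim b\le\delta/L^2$. Considering $u_*\ge r$ and $u_*<r$ separately gives

$$t_*\ge\theta/2\gtrsim(u_*+r)L^{-3}\ge\delta L^{-2}.\tag{9}$$

Consider an atom of size $m$ with $t=t_*$, and let $T\in[m,2m]$. For an *offset* $z$, there is a unique $v$ such that $Tv$ is a force at score $z+v$. This $v$ is nonincreasing in $z$. Let $S=(Y-\theta N_+)/m$.

**Lemma 4.** *Let $D_0=T/(mw_*)+\nu p\in[\frac12,3]$. At every offset $z\ge z_*-b$,*

$$D_0v\le S+2b-\frac{K\delta^2}{72}\,\mathbb I[S\le-\delta].$$

*Proof.* By monotonicity it suffices to take $z=z_*-b$. Both $S$ and $N_+/m-\nu$ are $O(\delta\sqrt L)$. By (7) and (8), $u_*-b\le u(z)\le u_*$. So there is a force at $z$ of magnitude $O(m\delta\sqrt L)$, and monotonicity of forces gives $|v|\lesssim\delta\sqrt L$. Thus $z+v$ lies within $r$ of $z_*$, and in particular is nonnegative.

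By (6), a state $(w,u)$ at $z+v$ satisfies

$$\frac Tm\cdot\frac vw=S+\frac{N_+}m(\theta-u).$$

Hence $|u-\theta|\lesssim\delta\sqrt L$. It follows that $u<\tau$, so $z+v\le\tau$ and (8) applies. By (7), we also have $u\ge u(z+v)$ and $|1/w-1/w_*|\lesssim\delta\sqrt L$. Therefore

$$\frac{Tv}{mw_*}=S+\nu(\theta-u)+O(\delta^2L)\le S+\nu\big(b-p(v-b)-K(v-b)^2\big)+o(b).$$

Rearranging gives $D_0v\le S+2b-\frac K2(v-b)^2$. If $S\le-\delta$, this implies $v\le-\delta/6$, and so $(v-b)^2\ge\delta^2/36$. ∎

### B.4 Intermediate regularization

The next lemma converts the bias into a misclassification. The subscripts $A$, $C$ and $T$ will refer to an anchor, its clusters and a target.

**Lemma 5.** *Let $0<\epsilon\le\frac12$, $\Phi>0$, $0\le\Lambda\le\epsilon\Phi/8$ and $|a|,|a_0|\le1$. Suppose that*

$$\Lambda(a-a_0)=F_A+F_C+F_T,\qquad\Lambda g=\epsilon F_C+F_T,$$

*and that*

*(i) $F_A\ge\Phi$ if $a<z_*$;*

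*(ii) $F_C\le-\Phi$ if $a+\epsilon g\ge z_*-\epsilon$;*

*(iii) $F_T\le\epsilon\Phi/4$ if $a+g\ge0$.*

*Then $a+g<0$.*

*Proof.* Suppose $a+g\ge0$, so that $g\ge-1$. If $a\ge z_*$, then (ii) gives $F_C\le-\Phi$. If $a<z_*$, subtracting the two equations gives

$$(1-\epsilon)F_C=\Lambda(a-a_0-g)-F_A\le3\Lambda-\Phi\le-\Phi/2.$$

In both cases $F_C\le-\Phi/2$. Then $-\Lambda\le\Lambda g\le-\epsilon\Phi/4$, which contradicts $\Lambda\le\epsilon\Phi/8$. ∎

**Component III** has $t=t_*$ throughout. Let

$$R=\lceil\log_2m\rceil,\qquad J=\Big\lfloor\frac{nt_*^q}{20Rm}\Big\rfloor,\qquad n_1=Jm.$$

It contains an atom $e$ of size $n_1$ and, for each $i=1,\dots,R$, a block consisting of:

* an *anchor* $e+e_i$ of size $n_1$;
* $J$ *clusters* $e+e_i+be_i'+2^{-i/2}e_{ij}$, each of size $m$;
* a *target* $e+e_i+e_i'$ of size $M=n_1b^2/(24t_*)\le n_1$.

By (9), $J\gtrsim mL^{-2q-1}$. Since $q\ge2$, (9) also gives

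$$n_1b^2\gtrsim\frac{nt_*^q\delta^4}{L^3(u_*+r)^2}\gtrsim\frac{nt_*^{q-2}\delta^4}{L^9}\gtrsim\frac m{L^{2q+5}}=L\Lambda_*.\tag{10}$$

Thus $J$, $n_1b^2$ and $Mt_*^2$ all exceed a fixed positive power of $n$. For a cluster, $S/\delta$ is asymptotically standard normal. By Chebyshev's inequality and a union bound, the following hold in all blocks with probability $1-o(1)$:

* at least $J/10$ clusters have $S\le-\delta$, and the average of $S$ over the clusters is at most $b$;
* the anchor has $Y-u_*N_+=(Y-\theta N_+)+bN_+\ge n_1b/3$;
* the target has $Y\le2Mt_*=n_1b^2/12$.

We next bound the scores. Every atom of this component has $|Y|\le\tau N/3$ and $N_\pm\ge0.49N$. By (6), its force is at most $-\tau N/7$ at scores above $\tau$. By symmetry, it is at least $\tau N/7$ at scores below $-\tau$. The force at $0$ is $Y$. By convexity, the atom's total loss at score $z$, minus its total loss at $0$, is therefore at least $\frac{\tau N}7(|z|-4\tau)$.

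Comparing the minimizer with the zero function on this component gives $\sum_{\text{atoms}}N(|z|-4\tau)\le0$. The total count is $O(Ln_1)$. So the scores of $e$ and of all anchors are $O(\tau L)$, and hence at most $1$ in absolute value.

*If $1\le\Lambda\le\Lambda_*$, then some target is misclassified.* Choose $i$ with $T=2^i\Lambda\in[m,2m]$. We apply Lemma 5 with

$$a_0=f(e),\qquad a=f(e+e_i),\qquad g=f(e_i'),\qquad\epsilon=b,\qquad\Phi=n_1b/3.$$

Let $F_A$, $F_C$ and $F_T$ be the anchor force, the sum of the cluster forces, and the target force in block $i$. The two equations of the lemma are the $e_i$ and $e_i'$ coordinates of (5). The bound $\Lambda\le\epsilon\Phi/8$ follows from (10). Conditions (i) and (iii) follow from (6), monotonicity of forces, and the sample properties above.

For (ii), the $e_{ij}$ coordinate of (5) says that cluster $j$ has force $Tv_j$ at score $(a+bg)+v_j$, where $v_j=2^{-i/2}f(e_{ij})$. If $a+bg\ge z_*-b$, averaging Lemma 4 gives

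$$\frac{D_0}J\sum_jv_j\le3b-\frac{K\delta^2}{720}\le-b.$$

Hence $F_C=T\sum_jv_j\le-\Phi$. By Lemma 5, the target has negative score. The excess risk is at least $t_*M/n=n_1b^2/(24n)\ge\Lambda_*/n$.

### B.5 Completing the proof

Component I covers $\Lambda\ge\Lambda_*$. Component II covers $\Lambda\le1$, and covers all $\Lambda\le\Lambda_*$ when $c_*<r$. When $c_*\ge r$, Component III covers the remaining values. In every case the excess risk is at least

$$\frac{\tau\Lambda_*}{4n}\ge n^{-\frac{q+2}{q+4}}L^{-2q-10}.$$

It remains to check membership in $\mathcal P(q,B)$. Components II and III have masses at most $\delta^q/4$ and $t_*^q/4$, so the noise condition holds. The function $t$ is constant on each component. The indicators of the three components are represented by their respective vectors $e+2e'$, $e$ and $e$. After halving the atoms, the indicator of any union of components has norm at most $2\sqrt7<6$. ∎

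## Appendix C. Proof of Theorem 4

We keep the notation and normalization of Appendix B.1.

**Part (i).** The normalized hinge loss is $(\tau-z)_+$. Use Component I with $\Lambda_*=\sqrt n/L$. For $\Lambda\ge\Lambda_*$ it gives excess risk at least $n^{-1/2}L^{-4}/4$.

Let $J=\lfloor2^{-q}n/30\rfloor$, $\epsilon=n^{-1/2}$ and $\Phi=J/20$. Add a component with $t=1/2$, consisting of an anchor $e$ of size $10J$, $J$ clusters $e+\epsilon e'+e_j$ of size $1$, and a target $e+e'$ of size $\epsilon\Phi/8$. As in B.5, this distribution lies in $\mathcal P(q,6)$. By the bounded differences inequality, with probability $1-o(1)$ at least $J/12$ clusters consist of a single negative example.

Write $a=f(e)$ and $g=f(e')$. Outside $[-\tau,\tau]$, the anchor force points toward $0$ and exceeds all other forces combined. Hence $|a|\le\tau$ by (5).

We also have $a+\epsilon g\le\tau$. Otherwise $g>0$, the target force is negative, and no cluster force is positive, which contradicts the $e'$ coordinate of (5).

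Suppose $\Lambda<1/\tau$. A cluster with a single negative example and a nonnegative score would satisfy $-1=\Lambda f(e_j)\ge-\Lambda\tau$, which is impossible. All such clusters are misclassified, so the excess risk is bounded below by a constant.

Suppose $1/\tau\le\Lambda\le\Lambda_*$. At offset $\tau-\epsilon$, every cluster has force at most $\Lambda\epsilon\le1/L$, and each single negative example has force $-1$. So $F_C\le-\Phi$ at this offset and all larger ones. Below $\tau$, the anchor force is at least its label sum, which exceeds $\Phi$. The target has $Y\le\epsilon\Phi/4$. Lemma 5, with $z_*=\tau$ and $a_0=0$, shows that the target is misclassified. The excess risk is $\gtrsim n^{-1/2}$.

**Part (ii).** Use Components I and II with $\delta=n^{-1/(q+3)}$, $m=\delta^{-2}$ and $\Lambda_*=m/L$. Component II has $\lfloor1/(4\delta)\rfloor\to\infty$ atoms.

Near $0$, the function $u(z)=1-\phi'(z)/\phi'(-z)$ has positive derivative. After normalization, $u(z)=(1+o(1))z$ uniformly on $[0,\tau]$. Thus $Z\le2\bar u$, and Component II covers all $\Lambda\le\Lambda_*$. Since $m/n=\delta^{q+1}$, the excess risk is $\gtrsim\delta^{q+1}L^{-4}$ along the whole path. ∎
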